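# SHARP CONSTANTS FOR DELTA-SEQUENCE DENSITY ESTIMATORS UNDER DOEBLIN'S CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For independent observations, the accuracy with which a density can be estimated is known down to the constant in several problems. Sacks and Ylvisaker [20] found the kernels which asymptotically minimize the maximum mean square error at a point. Donoho and Liu [3], following Ibragimov and Khasminskii [7], showed that the best linear estimators are asymptotically within a factor 5/4 of the best of all estimators. Korostelev and Nussbaum [9] obtained the exact minimax constant for the uniform norm. Under a Lipschitz condition of order $\lambda\le 1$, the best kernel in both problems is proportional to $(1-|t|^\lambda)_+$.

Density estimation for Markov processes goes back to Roussas [18] and Rosenblatt [17]. Prakasa Rao [15] applied the delta-sequences of Walter and Blum [21] to stationary processes satisfying Doeblin's condition. For a sequence of positive type $\alpha$ he bounded the mean square error by $C_0m/n+C_1m^{-2\alpha\lambda}$, with unspecified constants. Rates and deviation bounds have since been obtained under much weaker dependence assumptions (Yu [22], Lacour [10], Dedecker and Merlevède [2], Lovas and Tukora [13]). Under additional bounds on joint densities, dependence has no first order effect on the variance (see Longla, Peligrad and Sang [12] and the references there). The work closest to ours is that of Butucea and Neumann [1], who found exact minimax constants for discretely observed diffusions. Their constants equal those for independent data. We know of no determination of the constants, or of the best kernel, over classes defined by Doeblin's condition.

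This paper gives such a determination, and the answer differs from the independent one. We consider stationary real Markov processes with a continuous transition density whose $\nu$-step transition measures are within total variation distance $\rho<1$ of each other. The marginal density is bounded by $M$ and is Lipschitz of order $\lambda\le1$ with constant $L$. For every bounded nonnegative kernel with a finite moment of order $\lambda$, we find the best possible $C_0$ and $C_1$ (Theorem 4.1). The best kernel is proportional to
$$\min\{(1-|t|^\lambda)_+,\ 1-\rho^{\lambda/(\lambda+1)}\},$$
which is the classical kernel with the top fraction $\rho$ of its area cut off. For the mean square error at a point, it is asymptotically minimax among all linear estimators, and within a factor 5/4 of minimax among all estimators (Theorem 4.2). For the uniform norm it is asymptotically minimax among all estimators, constant included (Theorem 6.1). Both exact risks are those of the independent case with $n$ replaced by $n/(\nu\kappa)$, where
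$$\kappa=\frac{\big(1-\rho^{(2\lambda+1)/(\lambda+1)}\big)^{(\lambda+1)/\lambda}}{(1-\rho)^{(2\lambda+1)/\lambda}} .\tag{1.1}$$
If $\lambda$ and $L$ are known, both risks are attained without knowledge of $\nu$, $\rho$ or $M$ (Theorem 7.1).

Several of our methods are borrowed. The hardest one-dimensional subfamily comes from [7] and [3], and the use of many separate peaks for the uniform norm from Korostelev [8]. Covariance bounds through level sets are in the manner of Rio [16], and Lemma 2.1 uses the perturbation method of Nagaev [14]. Scores of the form $v(y)-Pv(\xi)$ are familiar from Greenwood and Wefelmeyer [6]. The main new step is the identification of the least favourable dependence, in which the process contracts towards the point of estimation.

## 2. Preliminaries

Let $\{X_n,\ n\ge1\}$ be a stationary Markov process with transition operator $P$ and marginal distribution $\pi$. Write $\pi(g)=\int g\,d\pi$, and let $d_{TV}\le 1$ be the total variation distance. For an integer $\nu\ge1$ and $0<\rho<1$, we say that the process satisfies $D(\nu,\rho)$ if
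$$d_{TV}\big(P^\nu(\xi,\cdot),P^\nu(\xi',\cdot)\big)\le\rho\qquad\text{for all }\xi,\xi'.$$
The supremum of the left side is submultiplicative, so that
$$d_{TV}\big(P^k(\xi,\cdot),\pi\big)\le\rho^{[k/\nu]} .\tag{2.1}$$
Doeblin's condition $(D_0)$, assumed in [15], implies uniform geometric convergence to $\pi$ (Doob [5], p. 221). Every process considered there therefore satisfies some $D(\nu,\rho)$. Note also that under $D(\nu,\rho)$ the blocks $(X_i,\dots,X_{i+k})$ form a Markov process satisfying $D(\nu+k,\rho)$.

Fix $0<\lambda\le1$, $L>0$ and $M>0$. Let $\mathcal P$ be the class of stationary real Markov processes which satisfy $D(\nu,\rho)$, have a continuous transition density, and have a marginal density $f$ with
$$f\le M,\qquad |f(x)-f(y)|\le L|x-y|^\lambda .\tag{2.2}$$
We assume that $\int(M-L|t|^\lambda)_+dt\le1$. This is no restriction, because $\sup f$ satisfies this inequality for every density with the Lipschitz property in (2.2).

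The next two lemmas hold on any state space under $D(\nu,\rho)$. In them $\tau=\nu/(1-\rho)$, $S(g)=\sum_{i=1}^n\{g(X_i)-\pi(g)\}$, and $C$ denotes an absolute constant.

**LEMMA 2.1.** *If $|g|\le H$, then $\operatorname{Var}S(g)\le4n\tau H\pi(|g|)$. Further, for real $|s|\le(80\tau H)^{-1}$,*
$$\big|\log \mathrm E\,e^{sS(g)}-\tfrac12s^2\operatorname{Var}S(g)\big|\le Cn\tau^2H^2|s|^3\pi(|g|).$$

PROOF. By (2.1), $\|P^k\varphi-\pi(\varphi)\|_\infty\le2\rho^{[k/\nu]}\|\varphi\|_\infty$. Since $\sum_{k\ge0}\rho^{[k/\nu]}=\tau$, summing the covariances gives the first assertion.

Let $s$ be complex with $|s|\le s_0=(40\tau H)^{-1}$, and put $z=|s|H$. Define
$$\varphi_0=1,\qquad a_j=\pi(e^{sg}\varphi_j),\qquad \varphi_{j+1}=P(e^{sg}\varphi_j)/a_j ,$$
so that $\pi(\varphi_j)=1$. Suppose that $\|\varphi_i\|_\infty\le2$ for $i\le j$. Then $|a_i-1|\le4|s|\pi(|g|)\le4z\le1/10$. The function $d_i=\varphi_i(e^{sg}-a_i)/a_i$ has mean zero and is bounded by $14z$. Hence
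$$\|\varphi_{j+1}-1\|_\infty=\Big\|\sum_{i\le j}P^{j+1-i}d_i\Big\|_\infty\le28\tau z\le1 .$$
By induction these bounds hold for all $j$.

Now $\mathrm E\exp\{s\sum_{i\le n} g(X_i)\}=a_0\cdots a_{n-1}$. Its logarithm is therefore analytic for $|s|<s_0$ and bounded by $8ns_0\pi(|g|)$. Cauchy's estimates for the Taylor coefficients of order three and more complete the proof. ∎

**LEMMA 2.2.** *Let $\mathcal G$ be a countable family of functions with $|g|\le H$, $\pi(|g|)\le H_1$ and $\operatorname{Var}(S(g)/n)\le\sigma^2$. Suppose that $\sum_{g}\pi(|g|)\le NH_1$, where $N\ge1$. For $0<\zeta\le1$ and $y=\log(12N/\zeta)+2$,*
$$\Big\{\mathrm E\sup_{g}|S(g)/n|^2\Big\}^{1/2}\le\Big\{2y\Big(\sigma^2+\frac{\zeta\tau HH_1}{n}\Big)\Big\}^{1/2}+\frac{C\tau Hy}{\zeta n}.$$
*One may always take $\sigma^2=4\tau HH_1/n$.*

PROOF. Put $Z_g=S(g)/n$, $v_g=\operatorname{Var}Z_g+\zeta\tau H\pi(|g|)/n$ and $v=\sigma^2+\zeta\tau HH_1/n$. Then $v_g\le v$ and $\sum v_g\le5Nv/\zeta$. Lemma 2.1 gives $\mathrm Ee^{sZ_g}\le e^{s^2v_g/2}$ for $|s|\le1/c$, where $c=C\tau H/(\zeta n)$. By convexity, $\mathrm E(\cosh sZ_g-1)\le(v_g/v)e^{s^2v/2}$. Summing over $g$, we get
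$$\mathrm E\exp(s\sup|Z_g|)\le(12N/\zeta)e^{s^2v/2},\qquad 0\le s\le 1/c .$$
The choice $s=\min\{(2t/v)^{1/2},1/c\}$ shows that $\sup|Z_g|$ exceeds $(2vt)^{1/2}+2ct$ with probability at most $(12N/\zeta)e^{-t}$. Thus $\sup|Z_g|$ is stochastically dominated by $(2vY)^{1/2}+2cY$, where $Y-\log(12N/\zeta)$ is standard exponential. Since $\mathrm EY^2\le y^2$, the lemma follows. ∎

## 3. Least favourable processes

We shall construct processes which move according to a prescribed operator inside some short intervals and otherwise start afresh. In what follows, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, and $C$ denotes constants not depending on $n$.

Call a positivity preserving linear operator $Q$ on $L^2(\mathbb R)$ *admissible* if
$$\|Q\varphi\|_\infty\le\rho\|\varphi\|_\infty,\qquad\|Q\varphi\|_1\le\|\varphi\|_1 .$$
By interpolation, $\|Q\|\le\rho^{1/2}$. Hence
$$\Sigma_Q=I+\sum_{k\ge1}(Q^k+Q^{*k})=(I-Q^*)^{-1}(I-Q^*Q)(I-Q)^{-1}$$
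is bounded and strictly positive definite. Throughout this section we fix an admissible $Q$ and a nonzero $g\in L^2$, and put
$$\psi=\Sigma_Qg,\qquad\Gamma=\langle g,\psi\rangle>0 .$$
The first lemma smooths $Q$ and slows it down by the factor $\nu$.

**LEMMA 3.1.** *For every $c>0$ there are continuous, compactly supported functions $u,v$ on $\mathbb R$ and $q\ge0$ on $\mathbb R^2$ with the following properties. The integral operator $Q_0$ with kernel $q$ satisfies $Q_01\le1$, $Q_0^*1\le1$ and $Q_0^\nu1\le\rho$. The norms $\|u\|,\|v\|$ are at most $\|g\|/(1-\rho^{1/2})$. Finally,*
$$\|\psi-u-Q_0v\|\le c,\qquad\|\psi-v-Q_0^*u\|\le c,\qquad\big|\,\|v\|^2-\|Q_0v\|^2-\Gamma/\nu\,\big|\le c.\tag{3.1}$$

PROOF. Give $\mathbb R\times\{1,\dots,\nu\}$ the product of Lebesgue measure and the uniform distribution. Define $\tilde Q\varphi(\cdot,j)=\varphi(\cdot,j+1)$ for $j<\nu$, and $\tilde Q\varphi(\cdot,\nu)=Q\varphi(\cdot,1)$. With $F=\sum_{k\ge1}Q^kg$ and $B=\sum_{k\ge1}Q^{*k}g$, put
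$$\tilde u(\cdot,j)=B+\frac j\nu g,\qquad\tilde v(\cdot,j)=F+\frac{\nu-j+1}\nu g .$$
Then $\tilde Q\tilde v=\tilde v-g/\nu$ and $\tilde Q^*\tilde u=\tilde u-g/\nu$. Consequently
$$\tilde u+\tilde Q\tilde v=\tilde v+\tilde Q^*\tilde u=\psi,\qquad\|\tilde v\|^2-\|\tilde Q\tilde v\|^2=\frac{\|F+g\|^2-\|F\|^2}\nu=\frac\Gamma\nu.\tag{3.2}$$

We now encode $j$ in the position. For small $\theta>0$, split each cell $C_i=[i\theta,(i+1)\theta)$, $|i|\le\theta^{-2}$, into $\nu$ equal intervals. Let $e_{ij}$ be continuous and supported in the $j$th of them, with $0\le e_{ij}\le1$ and $\int e_{ij}=(1-\theta)\theta/\nu$. Define
$$U\varphi=\sum_{i,j}e_{ij}\,\theta^{-1}\int_{C_i}\varphi(t,j)\,dt .$$
Its adjoint is $U^*\varphi(t,j)=(\nu/\theta)\int e_{ij}\varphi$ for $t\in C_i$. Both operators preserve positivity and are contractions in $L^1$, $L^2$ and $L^\infty$. The operator $U^*U$ acts on each $j$ separately: it averages over each cell and multiplies by a number in $[(1-\theta)^2,1]$. As $\theta\to0$, we have $U^*U\varphi\to\varphi$ in $L^2$, and also $U\varphi\to\varphi$ if $\varphi$ does not depend on $j$. Both statements are clear for continuous, compactly supported $\varphi$, and they extend by density.

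Take $Q_0=U\tilde QU^*$, $u=U\tilde u$ and $v=U\tilde v$. For small $\theta$, (3.2) gives (3.1). The kernel of $Q_0$ is a finite nonnegative combination of products $e_{ij}(s)e_{i'j'}(t)$. It remains only to check the bound on $Q_0^\nu1$. If $0\le\varphi\le1$ and $\varphi(\cdot,j)\le\rho$ for the last $k$ values of $j$, the same holds for $U^*U\varphi$, and it holds for $\tilde Q\varphi$ with $k+1$ in place of $k$. Starting from $k=0$, we get $Q_0^\nu1\le\rho$. ∎

In the next two lemmas $h$, $N$, $\varepsilon$, the points $x_1,\dots,x_N$ and the continuous density $f$ may depend on $n$. For a function $\varphi$ on $\mathbb R$, let $\varphi_l$ be $\varphi((\cdot-x_l)/h)$ minus its mean under $f$. Put
$$I_l=[x_l-Rh,\,x_l+Rh],\qquad w_l(\xi,y)=1_{I_l}(\xi)+1_{I_l}(y)+h .$$

**LEMMA 3.2.** *Let $0<\eta<1$. Fix a continuous, compactly supported $\chi$ sufficiently close to $\psi$ in $L^2$, and then a sufficiently large $R$. Suppose that $Nh\to0$, $\varepsilon\to0$, the $I_l$ are disjoint, and $f\to M'>0$ uniformly on their union. Then for large $n$ there are continuous transition densities $p_\vartheta$, $\vartheta\in[-\varepsilon,\varepsilon]^N$, all positive on the same set, such that, uniformly in $\vartheta$:*

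(i) *$p_\vartheta$ satisfies $D(\nu,\rho)$ and has the stationary density $f_\vartheta=f\,(1+\sum_l\vartheta_l\chi_l)$;*

(ii) *the scores $s_l=\partial\log p_\vartheta/\partial\vartheta_l$ satisfy $|s_l|+|\partial s_l/\partial\vartheta_l|\le Cw_l$, and $\mathrm E_\vartheta w_l\le Ch$, $\mathrm E_\vartheta w_lw_k\le Ch^2$ for $k\ne l$;*

(iii) *$(1-\eta)M'h\Gamma/\nu\le\mathrm E_\vartheta s_l^2\le(1+\eta)M'h\Gamma/\nu$.*

*The expectations refer to the stationary pair $(X_1,X_2)$.*

PROOF. Let $0<c<1$, to be chosen at the end, and suppose that $\|\chi-\psi\|\le c$. Take $q,u,v$ from Lemma 3.1. Let $R$ be so large that $\chi,u,v$ are supported in $(-R,R)$ and $q$ in $(-R,R)^2$. Let $\pi$ have density $f$, and let $M_n$ be the minimum of $f$ on $\bigcup I_l$. Define
$$\bar q(\xi,y)=\frac{M_n}{hf(\xi)}\,q\Big(\frac{\xi-x_l}h,\frac{y-x_l}h\Big)\quad\text{on }I_l\times I_l,$$
and $\bar q=0$ elsewhere. Let $\bar Q$ be the corresponding operator. Put $\alpha=\bar Q1$ and $\alpha'(y)=\int f(\xi)\bar q(\xi,y)d\xi/f(y)$, with $\alpha'=0$ outside the intervals. Both functions lie in $[0,1]$, and $\pi(\alpha)=\pi(\alpha')=O(Nh)$. Then
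$$p(\xi,y)=(1-c)\Big\{\bar q(\xi,y)+\frac{(1-\alpha(\xi))(1-\alpha'(y))}{1-\pi(\alpha)}f(y)\Big\}+cf(y)$$
is a continuous transition density with stationary density $f$.

Its operator $P$ equals $(1-c)\bar Q+\{1-(1-c)\alpha\}\pi$ up to an error $O(Nh)$ in total variation. Since $\pi P=\pi$, induction gives
$$P^\nu=(1-c)^\nu\bar Q^\nu+\{1-(1-c)^\nu\bar Q^\nu1\}\pi+O(Nh).$$
As $\bar Q^\nu1\le\rho$, it follows that
$$d_{TV}\big(P^\nu(\xi,\cdot),P^\nu(\xi',\cdot)\big)\le(1-c)\rho+O(Nh).\tag{3.3}$$

Let $P^*$ be the adjoint of $P$ in $L^2(\pi)$. It is given by the same construction with the arguments of $q$ interchanged. Put
$$a_l=\chi_l-u_l-Pv_l,\qquad a_l'=\chi_l-v_l-P^*u_l .$$
These functions are continuous, have mean zero, and are $O(1)$ on $I_l$ and $O(h)$ elsewhere. Uniformly for $|s|\le R$ we have $Pv_l(x_l+hs)=(1-c)Q_0v(s)+o(1)$, and similarly for $P^*u_l$. Hence (3.1) gives, for large $n$,
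$$\pi(a_l^2)+\pi(a_l'^2)\le C'c^2M'h,\qquad\big|\pi(v_l^2)-\pi((Pv_l)^2)-M'h\Gamma/\nu\big|\le C'cM'h,\tag{3.4}$$
where $C'$ depends only on $\|g\|$ and $\rho$.

With the convention $0/0=0$, define
$$G_l(\xi,y)=u_l(\xi)+v_l(y)+\{a_l(\xi)+a_l'(y)\}\frac{f(y)}{p(\xi,y)},\qquad p_\vartheta(\xi,y)=p(\xi,y)\frac{1+\sum\vartheta_lG_l(\xi,y)}{1+\sum\vartheta_l\chi_l(\xi)} .$$
Since $f/p\le1/c$, we have $|G_l|\le Cw_l$. As $\sum_l w_l$ is bounded, $p_\vartheta=p\,(1+O(\varepsilon))$ uniformly. The function $pG_l$ is continuous, and the definitions of $a_l$ and $a_l'$ give
$$\int p(\xi,y)G_l(\xi,y)\,dy=\chi_l(\xi),\qquad\int f(\xi)p(\xi,y)G_l(\xi,y)\,d\xi=f(y)\chi_l(y).$$
Thus $p_\vartheta$ is a transition density with stationary density $f_\vartheta$. It satisfies (3.3) with an additional term $O(\varepsilon)$, which proves (i).

The bounds on the scores in (ii) follow by differentiation. The bound on $\mathrm E_\vartheta w_l$ is immediate, and that on $\mathrm E_\vartheta w_lw_k$ holds because $p$ is bounded on $I_l\times I_k$ for $k\ne l$.

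Finally $s_l=G_l-\chi_l(\xi)+O(\varepsilon w_l)$, and
$$G_l-\chi_l(\xi)=\{v_l(y)-Pv_l(\xi)\}-a_l(\xi)+\{a_l(\xi)+a_l'(y)\}f(y)/p(\xi,y).$$
Under the density $f(\xi)p(\xi,y)$, the first term has mean square $\pi(v_l^2)-\pi((Pv_l)^2)$. The last term has mean square at most $\{\pi(a_l^2)+\pi(a_l'^2)\}/c$. By (3.4),
$$\mathrm E_\vartheta s_l^2=M'h\{\Gamma/\nu+O(c^{1/2})+o(1)\},$$
where the constant in $O(c^{1/2})$ depends only on $\|g\|$ and $\rho$. A small enough $c$ gives (iii). ∎

Under $p_\vartheta$, the variables $s_l(X_i,X_{i+1})$ are martingale differences. Put
$$\mathcal I_l=(n-1)\mathrm E_\vartheta s_l^2,\qquad Z_l=\mathcal I_l^{-1/2}\sum_{i<n}s_l(X_i,X_{i+1}).$$
The Fisher information about $\vartheta_l$ in $X_1,\dots,X_n$ is $\mathcal I_l+O(h)$, the second term coming from $X_1$.

**LEMMA 3.3.** *Suppose in addition that $n^\gamma\le1/h\le n^{1-\gamma}$ for some $\gamma>0$, and that $\varepsilon^2nh=O(\log n)$. The following statements hold uniformly in $\vartheta$.*

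(i) *$\log\mathrm E_\vartheta\exp(aZ_l+a'Z_k)=(a^2+a'^2)/2+o(1)$, uniformly for $k\ne l$ and $|a|,|a'|\le\log n$. When $N=1$ this is read with $a'=0$.*

(ii) *Let $\ell_l$ be the log likelihood ratio of the sample when $\vartheta_l$ alone is changed to $\vartheta_l+t_l\in[-\varepsilon,\varepsilon]$, where $t_l$ is not random. Then, in probability under $\vartheta$,*
$$\max_l\big|\ell_l-t_l\mathcal I_l^{1/2}Z_l+\tfrac12t_l^2\mathcal I_l\big|\to0 .$$

PROOF. By Lemma 3.2, $\mathcal I_l$ is of exact order $nh$ and $\operatorname{Cov}(Z_l,Z_k)=O(h)$. Apply Lemma 2.1 to the process of pairs and the function $a\mathcal I_l^{-1/2}s_l+a'\mathcal I_k^{-1/2}s_k$. This function is bounded by $H=C(nh)^{-1/2}\log n$ and has $L^1$ norm $O(Hh)$. The remainder is $O(nhH^3)=o(1)$, which proves (i).

For (ii), the log likelihood ratio of one transition is $t_ls_l+z_l$, where $|z_l|\le C\varepsilon^2w_l$. From $\mathrm E_\vartheta e^{t_ls_l+z_l}=1$ and $\mathrm E_\vartheta s_l=0$ we obtain
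$$\mathrm E_\vartheta z_l=-\tfrac12t_l^2\mathrm E_\vartheta s_l^2+O(\varepsilon^3h),$$
and $n\varepsilon^3h\to0$. By Lemma 2.2 with $\zeta=1$, the maximum over $l$ of the absolute centred sums of the $z_l(X_i,X_{i+1})$ has expectation $O(\varepsilon^2\{(nh\log n)^{1/2}+\log n\})=o(1)$. The density of $X_1$ contributes $O(\varepsilon)$. ∎

We also need a supply of densities satisfying (2.2). Fix $x\in\mathbb R$ and $0<M'<M$. Choose $L'<L$ with $\int(M'-L'|t|^\lambda)_+dt<1$, and then $d>0$ so that
$$f^\circ(y)=\big(M'-L'(|y-x|-d)_+^\lambda\big)_+$$
is a density. Let $\varphi$ be supported in $[x-d/2,x+d/2]$ and Lipschitz of order $\lambda$ with constant $L$. If $\|\varphi\|_\infty$ is small enough, then
$$\Big(1-\int\varphi\Big)f^\circ+\varphi\quad\text{is a density satisfying (2.2).}\tag{3.5}$$
Indeed, $f^\circ$ is constant on $[x-d,x+d]$, and $\varphi$ vanishes outside $[x-d/2,x+d/2]$. A pair of points covered by neither remark is at distance at least $d/2$, and then the margin $L-L'$ absorbs $\varphi$.

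## 4. Mean square error of delta-sequence estimators

By a *kernel* we mean a bounded probability density $K$ with $\mu(K)=\int|t|^\lambda K(t)dt<\infty$. For real $m>0$ put $\delta_m(t)=mK(mt)$ and
$$\hat f_{nm}(x)=\frac1n\sum_{i=1}^n\delta_m(x-X_i).$$
By (2.2), the bias is at most $L\mu(K)m^{-\lambda}$ in absolute value.

Let $\Lambda(a)$ be the Lebesgue measure of $\{K>a\}$, and let $K^\downarrow$ be the nonincreasing rearrangement of $K$ on $(0,\infty)$. Define
$$V(K)=\sum_{k\in\mathbb Z}\int_0^\infty\!\!\int_0^\infty\min\{\rho^{|k|}\Lambda(a),\Lambda(a')\}\,da\,da'=\sum_{k\in\mathbb Z}\rho^{|k|}\int_0^\infty K^\downarrow(t)K^\downarrow(\rho^{|k|}t)\,dt .\tag{4.1}$$
The two forms agree because $K^\downarrow(t)=\int_0^\infty1\{t<\Lambda(a)\}da$. Clearly $V(K)\le\|K\|_\infty(1+\rho)/(1-\rho)$.

The set $\{y:K(m(x-y))>a\}$ has $\pi$-measure at most $M\Lambda(a)/m$. By (2.1), its indicator at time $i$ and the corresponding indicator for level $a'$ at time $i+k\nu$ have covariance at most
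$$(M/m)\min\{\rho^k\Lambda(a),\Lambda(a')\}.$$
Integrating over the levels, we see that a sum of $j$ terms $\delta_m(x-X_i)$, taken at spacing $\nu$, has variance at most $jMmV(K)$. Splitting the sample into $\nu$ residue classes and using the Cauchy–Schwarz inequality, we obtain
$$\operatorname{Var}\hat f_{nm}(x)\le\nu MV(K)\,m/n .\tag{4.2}$$
The same decomposition into level sets shows that
$$\langle K,\Sigma_QK\rangle\le V(K)\qquad\text{for every admissible }Q.\tag{4.3}$$

The following theorem is the sharp form of Theorem 4.1 of [15] for kernels.

**THEOREM 4.1.** *For every kernel $K$, every $x\in\mathbb R$ and all $n,m$,*
$$\sup_{\mathcal P}\mathrm E\big(\hat f_{nm}(x)-f(x)\big)^2\le\nu MV(K)\frac mn+L^2\mu(K)^2m^{-2\lambda}.\tag{4.4}$$
*The ratio of the two sides tends to one as $n\to\infty$ and $m\to\infty$.*

PROOF. The inequality has just been proved. For its sharpness, suppose first that $K$ vanishes outside $[-t_0,t_0]$, and put $g(t)=K(-t)$.

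By Ryff's theorem [19], there is a measure preserving map $\sigma$ from $\{g>0\}$ to $(0,\Lambda(0))$ with $g=K^\downarrow\circ\sigma$ almost everywhere on $\{g>0\}$. For $\varphi\in L^2(0,\infty)$, let $S\varphi=\varphi\circ\sigma$ on $\{g>0\}$ and zero elsewhere, and let $T\varphi(t)=\rho\varphi(\rho t)$. Then $Q=STS^*$ is admissible. Since $S^*S$ is multiplication by the indicator of $(0,\Lambda(0))$, we have $Q^k=ST^kS^*$ for $k\ge1$, and $S^*g=K^\downarrow$. Therefore $\Gamma=\langle g,\Sigma_Qg\rangle=V(K)$.

Put $h=1/m$, and let $f$ be the density (3.5) with $\varphi(y)=L((t_0h)^\lambda-|y-x|^\lambda)_+$. For this density the absolute bias at $x$ is exactly $L\mu(K)m^{-\lambda}$. Apply Lemma 3.2 with $N=1$, $x_1=x$, $R>t_0$, and with $\chi$ so close to $\psi$ that $\langle g,\chi\rangle\ge(1-\eta)\Gamma$. The process with $\vartheta=0$ belongs to $\mathcal P$. The derivative of $\mathrm E_\vartheta\hat f_{nm}(x)$ in $\vartheta$ is $M'\langle g,\chi\rangle+o(1)$. The Cramér–Rao inequality gives
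$$\operatorname{Var}_0\hat f_{nm}(x)\ge(1+o(1))\frac{(1-\eta)^2}{1+\eta}\,\nu M'V(K)\frac mn .$$
Letting $\eta\to0$ and $M'\to M$ proves the assertion for compact support.

In general, write $K=K'+K''$ with $K'=K1_{[-t_0,t_0]}$. The error of $\hat f_{nm}(x)$ is the sum of the errors for the two normalized pieces, weighted by their integrals. The functionals $V$ and $\mu$ are homogeneous of degrees two and one. As $t_0\to\infty$, their values at $K'$ tend to those at $K$, and their values at $K''$ tend to zero. The assertion follows from Minkowski's inequality, the compact case for $K'$, and (4.4) for $K''$. ∎

We next find the best kernel. Put
$$b=\rho^{1/(\lambda+1)},\qquad A=\frac{1-b^{2\lambda+1}}{1-\rho},$$
so that the constant (1.1) is $\kappa=A^{(\lambda+1)/\lambda}/(1-\rho)$. From now on let
$$W(t)=(1-|t|^\lambda)_+,\qquad B(t)=(b^\lambda-|t|^\lambda)_+=b^\lambda W(t/b),\qquad g=W-B,\qquad K_\rho=g\Big/\!\int g .$$
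We have
$$\int W=\frac{2\lambda}{\lambda+1},\qquad\int|t|^\lambda W=\frac1{2\lambda+1}\int W,\qquad\int W^2=\frac{2\lambda}{2\lambda+1}\int W.$$
By scaling, $\int g=(1-\rho)\int W$ and $\int|t|^\lambda g=(1-b^{2\lambda+1})\int|t|^\lambda W$. Since $g=1-b^\lambda$ on $[-b,b]$ and $\rho\le b$, (4.1) gives $V(g)=\int g^2+2\rho(1-b^\lambda)\int W$. The last term equals $2\int gB$, so $V(g)=\int W^2-\int B^2=(1-b^{2\lambda+1})\int W^2$. Hence
$$\mu(K_\rho)=\frac A{2\lambda+1},\qquad V(K_\rho)=\frac{(\lambda+1)A}{(2\lambda+1)(1-\rho)} .$$

It is convenient to express $m$ through an amplitude $\Delta>0$. Put
$$\Theta=\nu\kappa ML^{1/\lambda},\qquad m(\Delta)=\Big(\frac{LA}\Delta\Big)^{1/\lambda},\qquad J_n(\Delta)=\frac{4\lambda^2\,n\,\Delta^{2+1/\lambda}}{(2\lambda+1)(\lambda+1)\Theta}.$$
For the kernel $K_\rho$ and $m=m(\Delta)$, the bounds on the bias and variance become
$$|\mathrm E\hat f_{nm}(x)-f(x)|\le\frac\Delta{2\lambda+1},\qquad\operatorname{Var}\hat f_{nm}(x)\le\Big(\frac{2\lambda\Delta}{2\lambda+1}\Big)^2\frac1{J_n(\Delta)} .\tag{4.5}$$

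The matching dependence is given by the admissible operator
$$Q\varphi(t)=\rho\,\varphi(bt).$$
It describes a point which moves from $t$ to $bt$ with probability $\rho$ and otherwise starts afresh. Its adjoint is $Q^*\varphi(t)=b^\lambda\varphi(t/b)$. Thus $Q^*W=B$ and $g=(I-Q^*)W$. It follows that $\psi=\Sigma_Qg=W+\sum_{k\ge1}\rho^kg(b^k\,\cdot)$, that is,
$$\psi(t)=\begin{cases}A-|t|^\lambda,&|t|\le1,\\ \rho^j(A-b^{j\lambda}|t|^\lambda),&b^{1-j}\le|t|\le b^{-j},\ j\ge1.\end{cases}$$
This function is even and continuous, and it decreases to zero on $(0,\infty)$ with $|\psi'(t)|\le\lambda t^{\lambda-1}$ almost everywhere. Therefore
$$|\psi(t)-\psi(s)|\le|t-s|^\lambda,\qquad\psi(0)=A,\qquad\Gamma=\langle g,\psi\rangle=\frac{4\lambda^2(1-\rho)A}{(2\lambda+1)(\lambda+1)} .\tag{4.6}$$

We use this $Q$ and $g$ to form a *test family*. Fix $x$, $M'<M$ and a small $\eta>0$, and let $\Delta\to0$. In Lemma 3.2 take
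$$f=f^\circ,\qquad\chi=(\psi-c')_+,\qquad h=1/m(\Delta),\qquad\varepsilon=Lh^\lambda/M',$$
where $0<c'\le\eta A$ is fixed and sufficiently small. Take $x_1=x$, and leave gaps of length $(2A)^{1/\lambda}h$ between consecutive intervals $I_l$. If $Nh\to0$, all the intervals eventually lie in $[x-d/2,x+d/2]$.

The density $f_\vartheta$ has the form (3.5) with $\varphi=M'\sum_l\vartheta_l\chi((\cdot-x_l)/h)$. By (4.6), each summand is Lipschitz of order $\lambda$ with constant $L$ and is bounded by $LAh^\lambda$. The gaps ensure that the sum has the same Lipschitz constant. Hence the whole test family lies in $\mathcal P$ for large $n$. Writing $\vartheta=\varepsilon\omega$ with $\omega\in[-1,1]^N$, we get from Lemma 3.2 and (4.6), uniformly in $\omega$ and $l$,
$$f_\vartheta(x_l)=M'+\omega_l(1-c'/A)\Delta+o(\Delta),\qquad1-\eta-o(1)\le\frac{M'}M\,\frac{\varepsilon^2\mathcal I_l}{J_n(\Delta)}\le1+\eta .\tag{4.7}$$

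Let $\Delta_n$ be the solution of $J_n(\Delta)=2\lambda$, and define
$$\mathcal R_n=\frac{\Delta_n^2}{2\lambda+1}=\frac1{2\lambda+1}\left\{\frac{(\lambda+1)(2\lambda+1)}{2\lambda}\cdot\frac{\nu\kappa ML^{1/\lambda}}n\right\}^{2\lambda/(2\lambda+1)} .$$
Call an estimator of $f(x)$ *linear* if it has the form $\sum_{i\le n}\varphi_{ni}(X_i)$ with arbitrary bounded Borel functions $\varphi_{ni}$. This includes every delta-sequence estimator of [15].

**THEOREM 4.2.** (a) *With the kernel $K_\rho$ and $m=m(\Delta_n)$, for every $n$,*
$$\sup_{\mathcal P}\sup_x\mathrm E\big(\hat f_{nm}(x)-f(x)\big)^2\le\mathcal R_n .$$

(b) *For every $x$, as $n\to\infty$,*
$$\inf_{T\ \mathrm{linear}}\ \sup_{\mathcal P}\mathrm E(T-f(x))^2=(1+o(1))\mathcal R_n .$$

(c) *The infimum over all estimators is at least $(4/5+o(1))\mathcal R_n$.*

(d) *If a kernel $K$ is not almost everywhere a rescaling of $K_\rho$, the minimum over $m$ of the right side of (4.4) is $C_K\mathcal R_n$ with a constant $C_K>1$.*

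PROOF. Part (a) follows from (4.5).

For (b), use the test family with $N=1$ and $\Delta=\Delta_n$. Here $f_\vartheta(x)=M'+\Delta'\omega$ exactly, with $\Delta'\ge(1-\eta-o(1))\Delta_n$. The Fisher information about $\omega$ is at most $J'=2\lambda(1+\eta)M/M'+o(1)$. The mean of a linear estimator is an affine function of $\omega$, with slope $\beta$, say. At one of the points $\omega=\pm1$ its squared bias is at least $(\beta-\Delta')^2$. By the Cramér–Rao inequality, its variance there is at least $\beta^2/J'$. The sum is at least $\Delta'^2/(1+J')$ for every $\beta$. Letting $\eta\to0$ and $M'\to M$, and using (a), we obtain (b).

For (c), use the same family and pass to any subsequence along which $\varepsilon^2\mathcal I_1$, evaluated at $\omega=0$, has a limit $J$. By (4.7), $0<J\le2\lambda(1+\eta)M/M'$. By Lemma 3.3, the log likelihood ratio of $\omega$ to $0$ is
$$\omega J^{1/2}Z_1-\tfrac12\omega^2J+o_P(1),$$
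with $Z_1$ asymptotically standard normal. We now use two published results. The asymptotic minimax theorem (Le Cam [11]) says that under such an expansion the lower limit of the minimax quadratic risk for $\omega\in[-1,1]$ is at least the minimax risk for one $N(\omega,1/J)$ observation. Donoho, Liu and MacGibbon [4] proved that the latter is at least $\frac45(1+J)^{-1}$. Multiplying by $\Delta'^2$ and letting $\eta\to0$, $M'\to M$ gives (c).

For (d), the minimum is a constant multiple of $n^{-2\lambda/(2\lambda+1)}$. Rescale $K$ so that it is attained at $m=m(\Delta_n)$. Since $\psi(t)\ge A-|t|^\lambda$, the Cauchy–Schwarz inequality for $\Sigma_Q$ and (4.3) give
$$(A-\mu(K))_+^2\le\langle K,\Sigma_Qg\rangle^2\le\langle K,\Sigma_QK\rangle\,\Gamma\le V(K)\Gamma .$$
With $z=\mu(K)/A$, the right side of (4.4) equals
$$\Delta_n^2\Big\{z^2+\frac{V(K)\Gamma}{2\lambda A^2}\Big\}\ge\Delta_n^2\Big\{z^2+\frac{(1-z)_+^2}{2\lambda}\Big\}\ge\mathcal R_n .$$
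Equality throughout forces equality in the Cauchy–Schwarz inequality. As $\Sigma_Q$ is strictly positive definite, $K$ is then proportional to $g$. ∎

## 5. Examples of kernels

For $K=1_{[0,1]}$, the first example in [15], (4.1) gives $V(K)=(1+\rho)/(1-\rho)$. The best constants are therefore
$$C_0=\nu M\,\frac{1+\rho}{1-\rho},\qquad C_1=\frac{L^2}{(\lambda+1)^2}.$$
When $\nu=1$, the covariance bound used in [15] gives the factor $1+4\rho^{1/2}/(1-\rho^{1/2})$ in place of $(1+\rho)/(1-\rho)$.

Now let $\lambda=1$. The minimum of (4.4) over $m$ is $\frac13(3\nu\kappa_KML/n)^{2/3}$, where $\kappa_K=\frac92V(K)\mu(K)$. The kernel $K_\rho$ is a trapezoid with base $[-1,1]$ and top $[-\rho^{1/2},\rho^{1/2}]$. Direct integration in (4.1) gives the following values.

| Kernel | $\kappa_K$ | Value at $\rho=1/4$ |
|---|---|---|
| triangle | $(1+3\rho+\rho^2)/(1-\rho^2)$ | 1.933 |
| centred rectangle | $9(1+\rho)/\{8(1-\rho)\}$ | 1.875 |
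| trapezoid $K_\rho$ | $(1-\rho^{3/2})^2/(1-\rho)^3$ | 1.815 |

Thus the triangle, which is optimal for independent data, is already worse than the rectangle at $\rho=1/4$.

## 6. Estimation in the uniform norm

In the uniform norm no gap remains between delta-sequence estimators and arbitrary ones. We first bound the random part of the error.

**LEMMA 6.1.** *Fix $\gamma>0$ and let $n^\gamma\le m\le n^{1-\gamma}$. Let $K$ be a kernel supported in $[-1,1]$ and Lipschitz of order $\lambda$ with constant at most $\log n$. Put $\sigma^2=\sup_x\operatorname{Var}\hat f_{nm}(x)$. Then, uniformly in $K$, $m$ and $\mathcal P$,*
$$\Big\{\mathrm E\sup_x|\hat f_{nm}(x)-\mathrm E\hat f_{nm}(x)|^2\Big\}^{1/2}\le(1+o(1))\,\sigma\,(2\log m)^{1/2}+O\big((m/n)^{1/2}\big).$$

PROOF. Put $\ell=\log n$, so that $K\le\ell$. First let $x$ run through a coarse grid in $\mathbb R$ of mesh $\ell^{-2/\lambda}/m$. At any point, at most $3\ell^{2/\lambda}$ of the functions $\delta_m(x-\cdot)$ are nonzero. Lemma 2.2 applies with
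$$H=m\ell,\qquad H_1=M,\qquad N=Cm\ell^{1+2/\lambda},\qquad\zeta=\ell^{-2}.$$
Here $y=(1+o(1))\log m$, and we get the asserted bound on this grid.

Next let $x$ run through a fine grid of mesh $n^{-3/\lambda}$, and let $x'$ be a nearest coarse point. For the differences $\delta_m(x-\cdot)-\delta_m(x'-\cdot)$ we may take $H=m/\ell$, $H_1=4M/\ell$, $\zeta=1$, and $N$ a fixed power of $n$. Lemma 2.2 bounds their contribution by $O((m/n)^{1/2})$.

Passing from the fine grid to an arbitrary $x$ changes the estimator and its mean by at most $m^{1+\lambda}\ell n^{-3}$, which is negligible. ∎

Let $r_n$ be the solution of $J_n(\Delta)=2\log n/(2\lambda+1)$, that is,
$$r_n=\left\{\frac{\lambda+1}{2\lambda^2}\cdot\nu\kappa ML^{1/\lambda}\cdot\frac{\log n}n\right\}^{\lambda/(2\lambda+1)} .$$

**THEOREM 6.1.** *As $n\to\infty$, with the infimum taken over all estimators of $f$,*
$$\inf_T\ \sup_{\mathcal P}\ \mathrm E\sup_{x\in\mathbb R}|T(x)-f(x)|^2=(1+o(1))\,r_n^2 .$$
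*This risk is attained by $\hat f_{nm}$ with the kernel $K_\rho$ and $m=m(r_n)$.*

PROOF. For $m=m(r_n)$ we have $2\log m\sim J_n(r_n)$. By (4.5) and Lemma 6.1, the square root of the risk is at most
$$\frac{r_n}{2\lambda+1}+(1+o(1))\frac{2\lambda r_n}{2\lambda+1}+o(r_n)=(1+o(1))r_n .$$

For the lower bound, use the test family with $N=[1/(h\log n)]$ and with $\Delta$ defined by
$$J_n(\Delta)=(1-\eta)^3\,\frac{M'}M\,\frac{2\log n}{2\lambda+1}.$$
Then $\log N\sim\log n/(2\lambda+1)$. By (4.7), $\varepsilon\mathcal I_l^{1/2}\to\infty$, and for large $n$
$$\varepsilon\mathcal I_l^{1/2}\le(1-\eta)(2\log N)^{1/2}.\tag{6.1}$$
Fix $\omega\in\{-1,1\}^N$ and work under $\vartheta=\varepsilon\omega$. All estimates below are uniform in $\omega$. Put $Z_l'=-\omega_lZ_l$. By Lemma 3.3(ii), the log likelihood ratio for reversing the sign of $\omega_l$ is
$$\ell_l=2\varepsilon\mathcal I_l^{1/2}\big(Z_l'-\varepsilon\mathcal I_l^{1/2}\big)+o_P(1),\tag{6.2}$$
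where the maximum of the remainders tends to zero in probability.

We show that some $\ell_l$ is positive. Put $a=(1-\eta/2)(2\log N)^{1/2}$, $t=a^{1/2}$ and
$$Y_l=\exp(aZ_l'-a^2/2)\,1\{|Z_l'-a|\le t\}.$$
The indicator of $\pm(Z_l'-a)>t$ is at most $\exp\{\pm t(Z_l'-a)-t^2\}$. By Lemma 3.3(i), each omitted tail therefore contributes at most $\exp(-t^2/2+o(1))$ to the expectation, and $\mathrm EY_l\to1$ uniformly in $l$. The same lemma gives $\mathrm EY_lY_k\le1+o(1)$ for $k\ne l$. Moreover $Y_l\le\exp(a^2/2+at)=o(N)$. Hence $N^{-1}\sum Y_l\to1$ in mean square. In particular $\max_lZ_l'\ge a-t$ with probability tending to one. By (6.1) and (6.2), some $\ell_l$ is then positive with probability tending to one.

Thus the maximum likelihood rule on $\{-1,1\}^N$ recovers $\omega$ with probability tending to zero. This rule maximizes the probability of recovery averaged over $\omega$, so that average tends to zero uniformly over all rules.

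On the other hand, by (4.7), if $\sup_x|T(x)-f_\vartheta(x)|<(1-2\eta)\Delta$ and $n$ is large, the signs of $T(x_l)-M'$ recover $\omega$. The maximum risk of every $T$ is therefore at least $(1-o(1))(1-2\eta)^2\Delta^2$. Since
$$\Delta/r_n=\{(1-\eta)^3M'/M\}^{\lambda/(2\lambda+1)},$$
letting $\eta\to0$ and $M'\to M$ completes the proof. ∎

## 7. Delta-sequences chosen from the data

The estimators above depend on $\nu$, $\rho$ and $M$. We remove this dependence by estimating variances from a short initial part of the sample. For large $n$ put
$$n_0=[n/\log n],\qquad k_0=[\log^2n],\qquad n'=n-n_0-2k_0,\qquad j_0=[\log\log n].$$
Let $m_0=n^{1/(2\lambda+1)}$ for the pointwise problem, and $m_0=(n/\log n)^{1/(2\lambda+1)}$ for the uniform one. The candidates are the functions $\delta(t)=mK_r(mt)$ with
$$r\in\{1/j_0,\dots,1-1/j_0\},\qquad m/m_0\in\{1/j_0,2/j_0,\dots,j_0\}.$$
Let $\hat f_\delta(x)$ be the average of $\delta(x-X_i)$ over the last $n'$ observations, and let $\sigma_\delta^2(x)$ be its variance. Define
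$$\beta_\delta=L\int|t|^\lambda\delta(t)\,dt,\qquad\hat\sigma_\delta^2(x)=\frac1{n'n_0}\sum_{i=1}^{n_0}\delta(x-X_i)\Big\{\delta(x-X_i)+2\sum_{k=1}^{k_0}\delta(x-X_{i+k})\Big\}.$$
In the pointwise problem, let $\tilde f_n(x)=\hat f_\delta(x)$ for the candidate minimizing $\beta_\delta^2+\hat\sigma_\delta^2(x)$. In the uniform problem, let $\bar f_n=\hat f_\delta$ for the candidate minimizing $\beta_\delta+(2\log m_0)^{1/2}\sup_x\hat\sigma_\delta(x)$. Ties are broken in a fixed order.

**THEOREM 7.1.** *The estimators $\tilde f_n$ and $\bar f_n$ depend only on the data, $\lambda$ and $L$. For every fixed $\nu,\rho,M$ as in Section 2,*
$$\sup_{\mathcal P}\sup_x\mathrm E\big(\tilde f_n(x)-f(x)\big)^2\le(1+o(1))\mathcal R_n,\qquad\sup_{\mathcal P}\mathrm E\sup_x|\bar f_n(x)-f(x)|^2=(1+o(1))r_n^2 .$$

PROOF. Put $\Xi=\max_\delta\sup_x|\hat\sigma_\delta^2(x)-\sigma_\delta^2(x)|$. We first show that, uniformly over $\mathcal P$,
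$$\mathrm E\,\Xi=o(m_0/n).\tag{7.1}$$
There are at most $j_0^3$ candidates, and each has $\|\delta\|_\infty\le Cj_0^2m_0$. The autocovariances $c_k$ of $\delta(x-X_i)$ satisfy $|c_k|\le2M\|\delta\|_\infty\rho^{[|k|/\nu]}$. Also
$$n'\sigma_\delta^2(x)=\sum_{|k|<n'}\Big(1-\frac{|k|}{n'}\Big)c_k,\qquad n'\,\mathrm E\hat\sigma_\delta^2(x)=\sum_{|k|\le k_0}c_k+(2k_0+1)\{\mathrm E\delta(x-X_1)\}^2 .$$
These quantities differ by $O(k_0)=o(m_0)$.

For the random part, apply Lemma 2.2 to the blocks $(X_i,\dots,X_{i+k_0})$, with $x$ in a grid of mesh $n^{-4/\lambda}$. We may take
$$\tau=O(k_0),\qquad H=(2k_0+1)\|\delta\|_\infty^2,\qquad H_1=(2k_0+1)M\|\delta\|_\infty,\qquad\zeta=1,$$
and $N$ a fixed power of $n$. Summing over the candidates, we bound the expected maximal deviation of $n'\hat\sigma_\delta^2$ from its mean by $m_0(m_0/n)^{1/2}$ times a power of $\log n$. This is $o(m_0)$. The summands are Lipschitz of order $\lambda$ in $x$ with constant $O(n^3)$, so points outside the grid contribute $O(1/n)$. This proves (7.1).

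By (2.1), the joint law of the first $n_0+k_0$ and the last $n'$ observations is within total variation distance $\rho^{[k_0/\nu]}$ of the product of their laws. This distance is smaller than every power of $1/n$, while the losses are $O(n^2)$. We may therefore treat the two parts as independent and condition on the first.

The conditional mean square error of $\tilde f_n(x)$ is then at most
$$\min_\delta\{\beta_\delta^2+\sigma_\delta^2(x)\}+2\Xi .$$
By Lemma 6.1, the square root of the conditional uniform risk of $\bar f_n$ is at most
$$(1+o(1))\Big[\min_\delta\big\{\beta_\delta+(2\log m_0)^{1/2}\sup_x\sigma_\delta(x)\big\}+2(2\,\Xi\log m_0)^{1/2}\Big]+O\big((j_0m_0/n)^{1/2}\big).$$

The functions $r\mapsto\mu(K_r)$ and $r\mapsto V(K_r)$ are continuous, where $V$ is computed with the true $\rho$. The candidate grids become dense and $n'\sim n$. By (4.2) and (4.5), the two minima are therefore at most $(1+o(1))\mathcal R_n$ and $(1+o(1))r_n$, respectively. In the first problem $\mathcal R_n$ is of exact order $m_0/n$, and in the second $r_n^2$ is of exact order $m_0\log n/n$. The remaining terms are thus negligible by (7.1). The lower bound for $\bar f_n$ is contained in Theorem 6.1. ∎

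*Remark.* Like the bound of [15], our results are uniform over a class of processes. The least favourable processes change with $n$, and their transition densities, although continuous, are not bounded uniformly in $n$. There is thus no conflict with the limit theorems for a fixed process mentioned in Section 1. We have not determined the pointwise minimax constant among nonlinear estimators beyond the factor 5/4, nor treated smoothness of order greater than one.
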